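# Sharp bounds for the SOCP relaxation of equal deployment problems with inherited breeding values

Claude

*Autonomous unpublished manuscript*

**Abstract:** The equal deployment (ED) problem selects $N$ of $Z$ genotypes to maximize genetic gain under a limit $\theta$ on group coancestry. Safarina et al. (2017) found that its conic relaxations are far more accurate in experiments than their theoretical bounds indicate. We study a feature of the problem that those bounds do not use: the matrix in the coancestry constraint is also the covariance matrix of the breeding values.

Under this model, for every pedigree on which $\theta$ exceeds the minimum coancestry by a fixed factor, the second-order cone programming (SOCP) relaxation has only $O(\theta^{-1}\ln Z)$ fractional contributions with high probability. Up to logarithmic factors, its expected gap is $O(1/N+1/(\theta N)^2)$ genetic standard deviations, whereas arbitrary breeding values allow order $1/(\theta N)$. A rounding algorithm achieves this bound without violating any constraint. An explicit pedigree shows that the bound is sharp, including its logarithms. When Mendelian sampling variances are bounded below, we also show that branch-and-bound typically needs $\exp(\tilde O(\sqrt N+1/\theta))$ nodes, and that no rule for choosing branching variables improves this exponent by more than logarithmic factors.

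**MSC classification:** 90C11 Mixed integer programming, 90C25 Convex programming, 90C57 Branch-and-bound, 60G15 Gaussian processes, 92D10 Genetics.

## 1 Introduction

Breeders control the loss of genetic diversity through a quadratic constraint on the contributions of the candidates [14]. When exactly $N$ candidates must contribute equally, the selection is an ED problem of the form

$$
\begin{array}{lcll}
OPT_{ED}&:=&\max: & g^Tx\\
&&\text{subject to}: & x^TAx\le2\theta,\quad e^Tx=1,\quad x_1,\dots,x_Z\in\{0,\tfrac1N\}.
\end{array}\tag{1}
$$

Here $g$ is the vector of breeding values, $A$ is the Wright numerator matrix of the candidates, and $e$ is the all-ones vector. Allowing $0\le x_i\le 1/N$ gives an SOCP problem with optimal value $OPT_{SOCP}$, which can be solved quickly even for large pedigrees [20].

Mullin and Belotti [16] applied branch-and-bound to (1), and polyhedral methods were developed in [19]. Safarina, Moriguchi, Mullin and Yamashita [18] introduced a semidefinite programming (SDP) relaxation and proved $OPT_{ED}\le OPT_{SDP}\le OPT_{SOCP}$. Their bounds for randomized rounding were wide, and the rounded points could be infeasible. In their experiments, however, at most 13 steepest-ascent iterations turned the SOCP solution into a nearly optimal deployment, with $Z$ ranging from 200 to 15222.

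The analysis in [18] treats $g$ as arbitrary. But breeding values are inherited through the pedigree that defines $A$, and in the standard additive model they are Gaussian with covariance $\sigma^2A$ [12]. We therefore ask: *how large can the gap*

$$\Gamma:=OPT_{SOCP}-OPT_{ED}$$

*be when the pedigree is arbitrary and the breeding values are inherited through it?*

Put $\ell:=\ln Z$ and $\kappa:=2\theta N$. Thus $\kappa$ is the ratio of $N$ to the required status number $1/(2\theta)$ [10]. Suppose that $\theta$ exceeds the minimum coancestry by a fixed factor. For $g\sim\mathcal N(0,\sigma^2A)$ we prove

$$
\mathbb E[\Gamma]=O\left(\sigma\sqrt\ell\left(\frac1N+\min\left\{\frac1\kappa,\frac{\ell}{\kappa^2}\right\}\right)\right).\tag{2}
$$

We give a matching pedigree for all large $N$, all $Z\ge N^2$ and all $1/N\le\theta\le1/300$. For arbitrary $g\in[0,1]^Z$ the correct order is $1/\kappa$. We also determine the logarithm of the branch-and-bound tree size, in the worst case over pedigrees with Mendelian sampling variances bounded below, up to powers of $\ell$.

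The closest earlier results concern random integer linear programs. Lueker [11] and Dyer and Frieze [7] bounded their gaps, Dey et al. [5] derived bounds on branch-and-bound trees, and Borst et al. [2, 3] extended both to more distributions. These works assume few linear constraints with independent random columns, so a basic solution automatically has few fractional variables. Smoothed analysis [17] permits adversarial structure, but yields efficient algorithms only for problems solvable in pseudopolynomial time. In (1), the constraint is a deterministic quadratic form of full rank, the objective coefficients are correlated, and all $Z$ variables of the relaxation can be fractional. To our knowledge, no bound of type (2) was known.

Section 2 bounds the number of fractional contributions. Section 3 proves (2) and its sharpness, and Section 4 treats branch-and-bound. Section 5 compares the predicted scaling with the experiments of [18], and Section 6 concludes.

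### 1.1 Notation

We use the variable $s:=Nx$ and write

$$P:=\{s\in[0,1]^Z:e^Ts=N\},\qquad \|s\|_A^2:=s^TAs,\qquad Q:=2\theta N^2=\kappa N .$$

A *deployment* is a point of $P\cap\{0,1\}^Z$. A point of $P$ is *feasible* if $\|s\|_A^2\le Q$. We define

$$V(g,Q'):=\max\{g^Ts:s\in P,\ \|s\|_A^2\le Q'\},\tag{3}$$

so that $V(g,Q)=N\cdot OPT_{SOCP}$. We also put $\psi(s):=\sum_is_i(1-s_i)$, and $|\cdot|$ denotes the Euclidean norm of a vector.

We assume $Z\ge3$ and $\theta\le1$; for larger $\theta$ the constraint is void. Relaxations are assumed to be solved exactly. The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the parameter $\eta$ below and, in Section 4, on the parameter $d$.

## 2 The SOCP relaxation with inherited breeding values

The candidates may be any subset of any pedigree, with inbreeding and overlapping generations allowed. Until Section 4, the upper bounds use only that $A$ is positive definite with entries in $[0,2]$. Splitting a vector $v$ into its positive and negative parts and dropping the cross term gives

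$$\|v\|_A^2\le\|v\|_1^2\qquad\text{whenever } e^Tv=0.\tag{4}$$

**Assumption 2.1.**

(a) $g=m+\sigma w$, where $m$ is a fixed vector, $\sigma>0$, and $w\sim\mathcal N(0,A)$.

(b) For some $\eta\in(0,1)$, there is a deployment $s^\circ$ with $\|s^\circ\|_A^2\le(1-\eta)Q$.

This assumption is in force throughout. We state the bounds in terms of

$$L:=\sqrt\ell+\|m\|_\infty/\sigma,$$

which equals $\sqrt\ell$ when $m=0$. After dividing $g$ by $\sigma$, we take $\sigma=1$ in all proofs. Since $\Pr(|w_i|>t)\le \exp(-t^2/4)$, the event $\mathcal E:=\{\|w\|_\infty\le4\sqrt\ell\}$ satisfies

$$\Pr(\mathcal E)\ge1-Z^{-3},\qquad \|g\|_\infty\le4L\ \text{ on }\mathcal E .\tag{5}$$

Integrating the same tail gives $\mathbb E\|w\|_\infty^2\le4\ell+4$, and hence

$$(\mathbb E\|w\|_\infty^2)^{1/2}\le3L,\qquad(\mathbb E\|g\|_\infty^2)^{1/2}\le3L.\tag{6}$$

**Remark 2.2.** The vector $m$ lets us cover estimated breeding values. If $g$ is centered Gaussian with $\sigma^2A\preceq\operatorname{Cov}(g)\preceq c\sigma^2A$, then $g$ has the law of $m+\sigma w$ with an independent Gaussian $m$. Conditioning on $m$ shows that the upper bounds on expectations below hold with $L=\sqrt\ell$ and constants that also depend on $c$. For example, best linear prediction from one record per candidate, with known mean and heritability $h^2$, has covariance proportional to $A(A+\frac{1-h^2}{h^2}I)^{-1}A$. This is of the required form, with bounded $c$, when $h^2$ and the least eigenvalue of $A$ are bounded below.

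We first bound the price of one unit of coancestry.

**Lemma 2.3.** *Let $(1-\eta/2)Q\le Q'\le Q$. For every $g$ there is a multiplier $\lambda$ with $0\le\lambda\le4\|g\|_\infty/(\eta\kappa)$ such that*

$$g^Ts-\lambda(\|s\|_A^2-Q')\le V(g,Q')\qquad\text{for all } s\in P.\tag{7}$$

*Every optimal solution of (3) attains equality in (7) and satisfies $\lambda(\|s\|_A^2-Q')=0$.*

**Proof:** The point $s^\circ$ is a Slater point, so Lagrangian duality gives everything except the upper bound on $\lambda$. Substituting $s^\circ$ into (7) gives $\lambda\eta Q/2\le V(g,Q')-g^Ts^\circ\le2N\|g\|_\infty$. ∎

In particular, on $\mathcal E$ we have $\lambda\le\Lambda:=16L/(\eta\kappa)$.

The next theorem is where the two roles of $A$ meet. A single change of coordinates makes $g$ a standard Gaussian vector (up to its mean) and the coancestry constraint a Euclidean ball. For Euclidean projections, the connection between face dimension and a Jacobian is known from the degrees-of-freedom formula of Meyer and Woodroofe [15] and from conic Steiner formulas [13]. We use a version for the intersection of a polytope and a ball.

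**Theorem 2.4.** *Fix $Q'\in[(1-\eta/2)Q,Q]$. The optimal solution of (3) is almost surely unique. With probability at least $1-2Z^{-3}$, the event $\mathcal E$ holds and the number $f$ of fractional coordinates of this solution satisfies*

$$f\le K:=\frac{500L^2}{\eta^2\theta}.$$

**Proof:** Put $y:=A^{-1/2}g\sim\mathcal N(y_0,I)$, where $y_0:=A^{-1/2}m$, and put $z:=A^{1/2}s$. Problem (3) maximizes $y^Tz$ over the intersection of the polytope $A^{1/2}P$ with the ball $|z|^2\le Q'$. A support function is differentiable almost everywhere, so the maximizer $z(y)$ is unique outside a null set. We discard this set. We also discard every $y$ orthogonal to the direction space of some face of positive dimension.

Optimality gives $(y-y')^T(z(y)-z(y'))\ge0$. Hence, for $\tau>0$, the map

$$\Psi(y):=y+\tau z(y)$$

is injective. For each face $G$ of $A^{1/2}P$, let $Y_G$ be the Borel set of those $y$ for which $z(y)$ lies in the relative interior of $G$. We compute the Jacobian determinant $J$ of $\Psi$ on $Y_G$.

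If $G$ is a vertex, then $f=0$ and $\Psi$ is a translation, so $J=1$. Otherwise $f\ge2$ and $\dim G=f-1$. Let $\Pi$ be the orthogonal projection onto the direction space of $G$. Let $z_G$ be the point of least norm in the affine hull of $G$, so that $z=z_G+\Pi z$ on $G$.

By Lemma 2.3, $z(y)$ maximizes $y^Tz-\lambda|z|^2$ over $G$, and therefore $\Pi y=2\lambda\Pi z(y)$. Since $\Pi y\ne0$, we have $\lambda>0$ and $|z(y)|^2=Q'$. With $r_G:=(Q'-|z_G|^2)^{1/2}$, it follows that

$$z(y)=z_G+r_G\frac{\Pi y}{|\Pi y|},\qquad\frac{r_G}{|\Pi y|}=\frac1{2\lambda}\qquad(y\in Y_G).$$

Thus $\Psi$ agrees on $Y_G$ with a smooth injective map defined on $\{\Pi y\ne0\}$. The derivative of that map is the identity on $\ker\Pi$ and on the direction $\Pi y$. It multiplies the remaining $f-2$ directions by $1+\tau/(2\lambda)$. Hence $J=(1+\tau/(2\lambda))^{f-2}$.

Let $\varphi$ be the standard Gaussian density on $\mathbb R^Z$. The sets $\Psi(Y_G)$ are disjoint, so a change of variables on each $Y_G$ gives

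$$\sum_G\int_{Y_G}J(y)\,\varphi(\Psi(y)-y_0)\,dy\le1 .$$

Write $s$ for the optimal solution. Using $(y-y_0)^Tz(y)=w^Ts$ and $|z(y)|^2\le Q'$, we obtain

$$\mathbb E\left[J\exp\left(-\tau w^Ts-\tfrac12\tau^2Q'\right)\right]\le1.\tag{8}$$

Take $\tau=2\Lambda$. On $\mathcal E$ we have $J\ge2^{f-2}$ and

$$\tau w^Ts+\tfrac12\tau^2Q'\le8\Lambda LN+2\Lambda^2Q\le320M,\qquad M:=\frac{L^2}{\eta^2\theta}\ge\ell .$$

Therefore $\Pr(\mathcal E,\ f>500M)\le2^{2-500M}\exp(320M)\le4\exp(-26M)\le Z^{-3}$. Combining this with (5) completes the proof. ∎

The bound $K$ does not involve $N$. The number of undecided candidates is controlled by the status number, however many genotypes are selected.

## 3 Theoretical evaluation of the SOCP relaxation with a rounding algorithm

We reserve a small part $t$ of the coancestry budget and spend it on rounding. The moves below are of the type used in pipage rounding [1] and balanced sampling [4]. They are guided by the function

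$$F(s):=\|s\|_A^2+3\psi(s).$$

**Algorithm 3.1.** Rounding of the SOCP relaxation with a reserve $t$.

- **Step 1:** If $t>\eta Q/2$, output $s^\circ$ and stop. Otherwise, let $s$ solve (3) with $Q'=Q-t$.
- **Step 2:** If $s$ has at least three fractional coordinates, choose $v\ne0$ supported on three of them with $e^Tv=g^Tv=0$. If it has exactly two, let $v$ be $1$ and $-1$ on these and zero elsewhere. If it has none, go to Step 4.
- **Step 3:** Replace $s$ by the endpoint of the segment $(s+\mathbb Rv)\cap P$ with the smaller value of $F$. Return to Step 2.
- **Step 4:** Output $s$ if it is feasible, and $s^\circ$ otherwise.

**Lemma 3.2.** *Started from $s\in P$ with $f$ fractional coordinates, Steps 2 and 3 reach a deployment $\hat s$ in at most $f$ moves, and*

$$\|\hat s\|_A^2\le\|s\|_A^2+3\min\{f/4,N\},\qquad g^T\hat s\ge g^Ts-2\|g\|_\infty .$$

**Proof:** Each move reduces the number of fractional coordinates. This number is never one, because $e^Ts=N$. By (4), $\|v\|_A^2\le\|v\|_1^2\le3|v|^2$, so $F$ is concave on each segment and never increases. The first inequality follows from $F(\hat s)=\|\hat s\|_A^2$ and $\psi(s)\le\min\{f/4,N\}$. Only a final move on two coordinates $i,j$ can change the gain, and it does so by at most $|g_i-g_j|$. ∎

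**Theorem 3.3.** *Algorithm 3.1 with $t=3\min\{K/4,N\}$ always outputs a feasible deployment $\hat s$. With probability at least $1-2Z^{-3}$,*

$$\Gamma\le OPT_{SOCP}-\frac{g^T\hat s}N\le\sigma L\left(\frac8N+\frac{48}{\eta\kappa}\min\left\{1,\frac{250L^2}{\eta^2\kappa}\right\}\right).\tag{9}$$

*Moreover,*

$$\mathbb E[\Gamma]\lesssim\sigma L\left(\frac1N+\min\left\{\frac1\kappa,\frac{L^2}{\kappa^2}\right\}\right).\tag{10}$$

**Proof:** Feasibility is immediate. The right-hand side of (9) equals $(8L+\Lambda t)/N$.

If $t>\eta Q/2$, then on $\mathcal E$ we have $V(g,Q)-g^Ts^\circ\le8LN=\Lambda\eta Q/2\le\Lambda t$.

Otherwise, apply Theorem 2.4 with the deterministic value $Q'=Q-t$. On the event of that theorem, Lemma 3.2 shows that the rounded point is feasible and has gain at least $V(g,Q')-8L$. By (7), $V(g,Q)\le V(g,Q')+\Lambda t$. This proves (9).

We always have $\Gamma\le2\|g\|_\infty$. By (6) and the Cauchy–Schwarz inequality, the exceptional event contributes at most $6L(2Z^{-3})^{1/2}\lesssim L/N$ to $\mathbb E[\Gamma]$. ∎

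By [18, Lemma 2.3], the same bounds hold for $OPT_{SDP}-OPT_{ED}$. For an arbitrary fixed $g$, the same proof with $t=3N$ gives $\Gamma\lesssim\|g\|_\infty/\kappa$.

We now construct a pedigree that attains (10). For the rest of this section, suppose that

$$N\ge N_0,\qquad Z\ge N^2,\qquad 1/N\le\theta\le1/300,\qquad m=0,\tag{11}$$

where $N_0$ is a sufficiently large absolute constant. Then $\kappa\ge2$. Put $b:=\lfloor N/2\rfloor$, and choose a dyadic rational $\rho>0$ with

$$N+\rho b^2\le Q<N+\rho(b^2+b).\tag{12}$$

Since $b\ge N/3$, we have $\rho\le18\theta<1/16$ and $\rho b\le3\kappa$.

The candidates are a set $U$ of $N$ unrelated founders and a set $R$ of $Z-N$ non-inbred individuals. The members of $R$ have pairwise relationship $\rho$ and are unrelated to $U$.

To realize $R$, write $\rho=\sum_{h\ge3}a_h4^{-h}$ as a finite sum with $a_h\in\{0,1,2,3\}$. Since $\sum_ha_h2^{-h}<1$, Kraft's inequality provides a full binary tree with $a_h$ marked leaves at depth $h$. Give each member of $R$ its own copy of this tree as its ancestry, and identify corresponding marked leaves across the copies. Nobody is inbred, and a shared founder at depth $h$ contributes $4^{-h}$ to each relationship within $R$.

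We call this the *two-group pedigree*. Selecting all of $U$ verifies Assumption 2.1(b) with $\eta=1/2$. For $s\in P$ and $n:=\sum_{i\in R}s_i$, a direct expansion gives

$$\|s\|_A^2=N+\rho n(n-1)-(1-\rho)\psi(s_R)-\psi(s_U).\tag{13}$$

By (12), a deployment is feasible exactly when $n\le b$. A fractional point can place more weight on $R$.

**Lemma 3.4.** *For $2\le p\le N$, put $\delta_p:=\max\{\frac12,\frac p{60\kappa}\}$, so that $\delta_p\le p/4$. Suppose that $s\in P$ has $n=b+\delta_p$ and that $p$ coordinates of $s_R$ lie in $[\frac12,\frac34]$. Then $s$ is feasible.*

**Proof:** If $\delta_p=\frac12$, then $n(n-1)<b^2$, and (12) and (13) apply. Otherwise $\delta_p=p/(60\kappa)\le b$, and

$$\rho n(n-1)-\rho b^2\le3\rho b\,\delta_p\le\tfrac{3}{20}p\le\tfrac{15}{16}\cdot\tfrac3{16}p\le(1-\rho)\psi(s_R).$$

Again (12) and (13) give feasibility. ∎

Rank each group by decreasing breeding value. Let $s^*$ select the best $b$ members of $R$ and the best $N-b$ members of $U$. For an integer $k$, let $W_R$ consist of ranks $b-k+1,\dots,b+k$ in $R$. Let $W_U$ consist of ranks $N-b-k+1,\dots,N-b+k$ in $U$.

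**Lemma 3.5.** *Let $\sigma=1$ and fix $1\le k\le N/10$. With probability at least $3/4$, all of the following hold.*

*(i) Every breeding value in $W_R$ exceeds every breeding value in $W_U$ by at least $\sqrt\ell/2$.*

*(ii) The values in $W_R$ differ by at most $240k/(N\sqrt\ell)$, and those in $W_U$ by at most $240k/N$.*

*(iii) The deployment $s^*$ is optimal.*

**Proof:** On $R$ we can write $g_i=\sqrt\rho\,\zeta+\sqrt{1-\rho}\,\zeta_i$, and on $U$ we can write $g_i=\zeta_i$, where $\zeta$ and all $\zeta_i$ are independent standard normal variables. All ranks in the two windows lie in $[N/3,2N/3]$.

The number of $i\in R$ with $\zeta_i\ge\sqrt{\ell/2}$ is binomial with mean of order $Z^{3/4}/\sqrt\ell$, while $N\le Z^{1/2}$. Hence, with probability tending to one as $N\to\infty$, we have $\zeta_i\ge\sqrt{\ell/2}$ throughout $W_R$. With probability tending to one we also have $|\zeta|\le\sqrt\ell/4$ and, by the law of large numbers, $|\zeta_i|\le1$ throughout $W_U$. These inequalities give (i) for large $N$.

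Let $H(t):=-\ln\Pr(\zeta>t)$. The variables $H(\zeta_i)$ are standard exponential. In an exponential sample, the difference between the $j$th and $(j+1)$st largest values has mean $1/j$. The range of $H(\zeta_i)$ over either window therefore has mean at most $6k/N$. By Markov's inequality, both ranges are at most $60k/N$ with probability at least $0.8$. The normal hazard rate $H'$ is increasing, with $H'(t)\ge t$ and $H'(-1)>1/4$. Together with the lower bounds on $\zeta_i$ above, this gives (ii).

For a given $n$, the best deployment takes the top $n$ members of $R$ and the top $N-n$ members of $U$. By (i), its gain increases with $n$ up to $n=b$. This gives (iii). ∎

**Theorem 3.6.** *Under (11), the two-group pedigree satisfies, with probability at least $3/4$,*

$$\Gamma\gtrsim\sigma\sqrt\ell\left(\frac1N+\min\left\{\frac1\kappa,\frac\ell{\kappa^2}\right\}\right).$$

*Consequently, (2) is sharp up to a constant factor.*

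**Proof:** Take $k:=\lfloor N\min\{1,\ell/\kappa\}/14400\rfloor$. Since $N\ell/\kappa\ge150\ell$, we have $k\ge1$ for large $N$. Work on the event of Lemma 3.5, and put $\delta:=\delta_{2k}\ge k/(30\kappa)$.

Starting from $s^*$, set all $2k$ coordinates in $W_R$ to $\frac12$. By (ii), the gain falls by at most

$$\frac{120k^2}{N\sqrt\ell}\le\frac{k\sqrt\ell}{120\kappa}\le\frac{\delta\sqrt\ell}4 .$$

Next, take total weight $\delta$ evenly from the $k$ selected members of $W_U$ and spread it evenly over $W_R$. By (i), the gain rises by at least $\delta\sqrt\ell/2$. The resulting point is feasible by Lemma 3.4. By (iii),

$$N\Gamma\ge\frac{\delta\sqrt\ell}4\ge\frac{\sqrt\ell}8\left(\frac12+\frac k{30\kappa}\right),$$

and substituting $k$ proves the claim. ∎

**Remark 3.7.** On the same pedigree, let $g$ equal $1$ on $R$ and $0$ on $U$. The first modification above is then free, so we may take $k=\lfloor N/10\rfloor$ and obtain $\Gamma\gtrsim1/\kappa$. The improvement from $1/\kappa$ to $1/\kappa^2$ is therefore impossible for arbitrary breeding values.

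## 4 Branch-and-bound method

We consider trees in which each branching fixes one variable to $0$ or $1$, and each node is bounded by the SOCP relaxation with its fixed variables. The *best-bound* method always processes an open node with the largest bound. It never branches on a node whose bound is below the integer optimum [5, Lemma 1], because either an optimal deployment is already known or some open node contains one. Every node on which it branches therefore meets the convex set

$$\mathcal D(g):=\{s\in P:\ \|s\|_A^2\le Q,\ \ g^Ts\ge N\cdot OPT_{ED}\}.$$

To bound the diameter of this set, we use the pedigree itself. Order all its members, including non-candidates, with parents before offspring. Henderson's decomposition [8] gives

$$w_i=\sum_aT_{ia}\sqrt{d_a}\,\xi_a.\tag{14}$$

Here the $\xi_a$ are independent standard normal variables, $T$ is lower triangular with unit diagonal and entries in $[0,1]$, and $d_a$ is the Mendelian sampling variance of $a$.

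In this section we assume that $d_i\ge d>0$ for every candidate $i$. This holds with $d=(1-\bar F)/2$ if the candidates' parents have inbreeding coefficients at most $\bar F<1$. Candidates may still be ancestors of one another.

The proof below tests the near-optimal points against an independent copy of the Gaussian vector, as Ding, Eldan and Zhai do in [6, Lemma 2.3]. The new step is to turn fractional coordinates into additional gain by following the signs of Mendelian sampling terms.

**Theorem 4.1.** *The $\ell_1$-diameter of $\mathcal D(g)$ satisfies*

$$\mathbb E[\operatorname{diam}_1\mathcal D(g)]\lesssim L\sqrt N+L^2/\theta .$$

*For every rule for choosing branching variables, the number $\mathcal T$ of nodes of the best-bound method satisfies*

$$\mathbb E[\ln\mathcal T]\lesssim\ell\left(L\sqrt N+L^2/\theta\right).$$

**Proof:** Define

$$B(g):=\max_{s\in\mathcal D(g)}\sum_i\min\{s_i,1-s_i\}.$$

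The midpoint $\bar s$ of $s,s'\in\mathcal D(g)$ satisfies $\min\{\bar s_i,1-\bar s_i\}\ge|s_i-s_i'|/2$. Hence $\operatorname{diam}_1\mathcal D(g)\le2B$. For the first claim it suffices to prove $\mathbb E[B]\lesssim\varepsilon LN$, where

$$\varepsilon:=\frac1{\sqrt N}+\frac{8800L}{\eta\kappa\sqrt d}.$$

Since $B\le N$, we may assume $\varepsilon\le1$.

[Directions that preserve the gain] Fix $g$ for which $\mathcal E$ holds, and let $s$ attain $B$. Sort the coordinates by decreasing $\min\{s_i,1-s_i\}$ and split them into consecutive groups $I_1,I_2,\dots$ of four, ignoring any remainder. Let $\alpha_j$ be the least value of $\min\{s_i,1-s_i\}$ in $I_j$. Each $\alpha_j$ dominates the next three values in the sorted list, and the first three values sum to at most $3/2$. Therefore

$$\alpha:=\sum_j\alpha_j\ge\tfrac14\left(B-\tfrac32\right).$$

Choose $v^j$ supported on $I_j$, orthogonal to $e$, $g$ and $As$, with $\|v^j\|_\infty=\alpha_j$.

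For $a\in I_j$, put $\beta_a:=\sum_{i\in I_j}T_{ia}v_i^j$, and let $\beta$ be the largest of the four numbers $|\beta_a|$. Back substitution in this unit triangular system bounds the four entries of $v^j$ in absolute value by $\beta$, $2\beta$, $4\beta$ and $8\beta$. After changing the sign of $v^j$ if necessary, we can thus choose $a_j\in I_j$ with $\beta_{a_j}\ge\alpha_j/8$.

[An independent copy] Let $w'$ be an independent copy of $w$, generated by variables $\xi'_a$ as in (14). Write $\mathbb E'$ for expectation over $\xi'$. Define

$$s':=s+\sum_j\operatorname{sign}(\xi'_{a_j})\,v^j,\qquad X:=\|s'-s\|_A^2 .$$

Then $s'\in P$, $g^Ts'=g^Ts$ and $\|s'\|_A^2\le Q+X$. The indices $a_j$ are distinct, so the signs are independent. From (14) and (4),

$$\mathbb E'[w'^Ts']=\sqrt{\tfrac2\pi}\sum_j\sqrt{d_{a_j}}\,\beta_{a_j}\ge\frac{\sqrt d}{11}\alpha,\qquad \mathbb E'[X]=\sum_j\|v^j\|_A^2\le16\sum_j\alpha_j^2\le8\alpha .$$

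We also have

$$\mathbb E'[X^2]=(\mathbb E'X)^2+2\sum_{j\ne j'}\big((v^j)^TAv^{j'}\big)^2\le3(\mathbb E'X)^2 .$$

Apply Lemma 2.3 to the objective $g+\varepsilon w'$ with $Q'=Q$. Its multiplier satisfies $\lambda'\le4(4L+\|w'\|_\infty)/(\eta\kappa)$. By (6) and the Cauchy–Schwarz inequality, $\mathbb E'[\lambda'X]\le400L\alpha/(\eta\kappa)$. Substituting $s'$ into (7) and using the choice of $\varepsilon$ gives

$$
\begin{aligned}
\mathbb E'[V(g+\varepsilon w',Q)]&\ge g^Ts+\left(\frac{\varepsilon\sqrt d}{11}-\frac{400L}{\eta\kappa}\right)\alpha\\
&\ge V(g,Q)-N\Gamma+\frac{\varepsilon\sqrt d}{88}\left(B-\tfrac32\right).
\end{aligned}\tag{15}
$$

Outside $\mathcal E$, Jensen's inequality gives $\mathbb E'[V(g+\varepsilon w',Q)]\ge V(g,Q)$.

On the other hand, $g+\varepsilon w'$ has the law of $m+\sqrt{1+\varepsilon^2}\,w$. Therefore

$$\mathbb E[V(g+\varepsilon w',Q)]-\mathbb E[V(g,Q)]\le\tfrac12\varepsilon^2N\,\mathbb E\|w\|_\infty\le\tfrac32\varepsilon^2LN.\tag{16}$$

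Theorem 3.3 gives $\mathbb E[\Gamma]\lesssim\varepsilon^2L$. Averaging (15) over $g$ and comparing with (16), we find $\mathbb E[B\mathbf 1_{\mathcal E}]\lesssim1+\varepsilon LN$. The complement of $\mathcal E$ contributes at most $NZ^{-3}$. Since $\varepsilon LN\ge1$, the first claim follows.

[Counting nodes] Fix an optimal deployment, which belongs to $\mathcal D(g)$. A node on which the method branches meets $\mathcal D(g)$, so at most $2B$ of its fixed variables disagree with this deployment. Within the tree, such a node is determined by its depth, which is less than $Z$, and by the positions of these disagreements along its path. There are at most $Z^{2B+1}$ possibilities. Hence $\mathcal T\le2Z^{2B+1}+1$, which proves the second claim. ∎

Both terms in the exponent are necessary. We show this on the two-group pedigree, where $d=1/2$, by a midpoint argument in the tradition of Jeroslow [9].

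**Theorem 4.2.** *Under (11), with probability at least $3/4$, every branch-and-bound tree of the above type that solves the ED problem on the two-group pedigree has $\exp(\Omega(\sqrt N+1/\theta))$ leaves. This holds for all branching and node selection rules, even if an optimal deployment is supplied in advance.*

**Proof:** Let $c:=10^{-6}$ and $k:=\lfloor c(\sqrt N+1/\theta)\rfloor$, and work on the event of Lemma 3.5.

For a $k$-element set $S\subset\{1,\dots,2k\}$, let $s^S$ agree with $s^*$ outside the windows and select the positions $S$ in each of $W_R$ and $W_U$. This deployment has $n=b$, and (ii) gives

$$g^Ts^S\ge g^Ts^*-480k^2/N .$$

A greedy choice produces a family $\mathcal S$ of such sets whose pairwise symmetric differences have size at least $k/2$, with

$$|\mathcal S|\ge\binom{2k}k\Big/\sum_{i\le k/2}\binom{2k}i\ge2^{k/4}$$

for large $k$.

Suppose that one node contains $s^S$ and $s^{S'}$ for distinct $S,S'\in\mathcal S$, and let $p:=|S\triangle S'|$. The two deployments differ in $p$ coordinates of each window, and the node fixes none of these. Starting from their midpoint, raise these coordinates in $W_R$ by $\delta_p/p$ and lower those in $W_U$ by $\delta_p/p$. By Lemma 3.4, the resulting point is feasible for the relaxation at the node. By (i), its gain is at least

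$$g^Ts^*-480k^2/N+\delta_p/2 .$$

We have $k\le2c\sqrt N$ or $k\le4cN/\kappa$, and also $\delta_p\ge\max\{\frac12,\frac k{120\kappa}\}$. In either case $k^2/N\le480c\,\delta_p$. Since $480^2c<\frac12$, the bound at the node exceeds the optimal value $g^Ts^*$, so the node cannot be a leaf. The deployments $s^S$ with $S\in\mathcal S$ therefore lie in distinct leaves. ∎

## 5 Comparison with numerical results

The experiments in [18, Tables 2–5] solve each of six datasets with $N=50$ and $N=100$. Let $\hat\Gamma_N$ be the reported SOCP value minus the best reported value of a feasible deployment, and let $\kappa_N$ be the corresponding value of $2\theta N$. If the gap scales as $1/\kappa$, the fourth column below should follow the fifth. If it scales as $1/\kappa^2$, it should follow the sixth.

| $Z$ | $\hat\Gamma_{50}$ | $\hat\Gamma_{100}$ | $\hat\Gamma_{50}/\hat\Gamma_{100}$ | $\kappa_{100}/\kappa_{50}$ | $(\kappa_{100}/\kappa_{50})^2$ |
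|---:|---:|---:|---:|---:|---:|
| 200 | 0.949 | 0.464 | 2.05 | 1.54 | 2.39 |
| 1050 | 0.426 | 0.108 | 3.94 | 1.72 | 2.96 |
| 2045 | 0.896 | 0.271 | 3.31 | 1.77 | 3.12 |
| 5050 | 0.334 | 0.079 | 4.23 | 1.84 | 3.38 |
| 10100 | 0.877 | 0.297 | 2.95 | 1.74 | 3.03 |
| 15222 | 7.598 | 2.960 | 2.57 | 1.55 | 2.39 |

The quadratic scaling is closer in all six cases. This is only an illustration. The values $\hat\Gamma_N$ are upper estimates of the true gaps, and our constants are too large to give useful numerical guarantees at these sizes.

## 6 Conclusion and Future Directions

When breeding values are inherited through the pedigree, the number of fractional contributions in the SOCP relaxation is at most the status number times a logarithmic factor. From this we determined the largest expected gap over all pedigrees up to a constant factor, and achieved it with a feasible rounding. With Mendelian sampling variances bounded below, we determined the exponent of the branch-and-bound tree size up to logarithmic factors.

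Our lower bounds concern only the SOCP relaxation. It remains open whether the SDP relaxation has a smaller order of gap uniformly over pedigrees. A second question concerns the steepest-ascent method of [18]. If it starts from the output of Algorithm 3.1 and retains its best feasible iterate, it inherits (9). We have not proved such a guarantee for its original starting point, which is obtained by sorting.

## References

1. A. A. Ageev and M. I. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.* 8, 2004.
2. S. Borst, D. Dadush, S. Huiberts and S. Tiwari. On the integrality gap of binary integer programs with Gaussian data. arXiv:2012.08346.
3. S. Borst, D. Dadush and D. Mikulincer. Integrality gaps for random integer programs via discrepancy. arXiv:2203.11863.
4. J.-C. Deville and Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika* 91, 2004.
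5. S. S. Dey, Y. Dubey and M. Molinaro. Branch-and-bound solves random binary IPs in polytime. arXiv:2007.15192.
6. J. Ding, R. Eldan and A. Zhai. On multiple peaks and moderate deviations for supremum of Gaussian field. arXiv:1311.5592.
7. M. E. Dyer and A. M. Frieze. Probabilistic analysis of the multidimensional knapsack problem. *Math. Oper. Res.* 14, 1989.
8. C. R. Henderson. A simple method for computing the inverse of a numerator relationship matrix used in prediction of breeding values. *Biometrics* 32, 1976.
9. R. G. Jeroslow. Trivial integer programs unsolvable by branch-and-bound. *Math. Program.* 6, 1974.
10. D. Lindgren, L. Gea and P. Jefferson. Loss of genetic diversity monitored by status number. *Silvae Genetica* 45, 1996.
11. G. S. Lueker. On the average difference between the solutions to linear and integer knapsack problems. In *Applied Probability–Computer Science: The Interface*, vol. 1, Birkhäuser, 1982.
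12. M. Lynch and B. Walsh. *Genetics and Analysis of Quantitative Traits*. Sinauer, 1998.
13. M. B. McCoy and J. A. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete Comput. Geom.* 51, 2014.
14. T. H. E. Meuwissen. Maximizing the response of selection with a predefined rate of inbreeding. *J. Anim. Sci.* 75, 1997.
15. M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Ann. Statist.* 28, 2000.
16. T. J. Mullin and P. Belotti. Using branch-and-bound algorithms to optimize selection of a fixed-size breeding population under a relatedness constraint. *Tree Genet. Genomes* 12, 2016.
17. H. Röglin and B. Vöcking. Smoothed analysis of integer programming. *Math. Program.* 110, 2007.
18. S. Safarina, S. Moriguchi, T. J. Mullin and M. Yamashita. Conic relaxation approaches for equal deployment problems. arXiv:1703.03155.
19. S. Safarina, T. J. Mullin and M. Yamashita. Polyhedral-based methods for mixed-integer SOCP in tree breeding. arXiv:1805.03809.
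20. M. Yamashita, T. J. Mullin and S. Safarina. An efficient second-order cone programming approach for optimal selection in tree breeding. arXiv:1506.04487.
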